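\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{\LARGE\bf Velocity-aided Roll and Pitch Estimation in Unknown Horizontal Wind: Sharp Gain Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two velocity-aided attitude observers of Hua, Martin and Hamel are studied when the velocity is measured relative to an unknown horizontal wind with bounded derivative, the inertial sensors being exact. In still air and with suitable gains, the velocity, roll and pitch estimates are known to approach one of two steady states, and almost always the upright one. For the first observer, this behavior persists in every such wind, however strong, if and only if its positive gains satisfy $2/3\le gk_1^r/(k_1^vk_2^v)\le 2$. Above the upper limit, some periodic wind creates two stable estimates. The second observer needs no gain condition in still air, but for all positive gains a sufficiently fast sinusoidal wind of explicit amplitude gives it two stable estimates.
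\end{abstract}

\section{Introduction}

Low-cost attitude estimators for accelerated vehicles often combine an inertial measurement unit with a velocity sensor fixed to the body. Several such sensors do not measure the velocity relative to the ground: an air-data system refers to the air, and a Doppler log in water-track mode refers to the water. A constant wind or current is harmless, by Galilean invariance. A varying one is not, and the estimate then has no reason to converge to the true state. It is still natural to require that it \emph{forget its initial condition}, so that two copies of the estimator fed with the same data end up agreeing.

For stable linear filters this is automatic, but for observers that evolve on a sphere or a rotation group it is not. Building on~\cite{BMR}, Hua, Martin and Hamel~\cite{HMH14,HMH16} gave two such observers, whose roll and pitch estimates depend on three positive gains $k_1^v,k_2^v,k_1^r$. With exact measurements, the velocity and tilt error tends to one of two equilibria, and almost always to zero. They prove this for Observer~1 when
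\begin{equation}\label{kappa}
\kappa\triangleq \frac{gk_1^r}{k_1^vk_2^v}\le 1 .
\end{equation}
Observer~2 adds a quadratic term, with which the proof works for all positive gains. They remark that this term might increase the sensitivity to noise.

Later designs obtain global convergence by letting the gravity estimate leave the sphere~\cite{MSHH}, or almost global convergence by feeding a linear observer into a geometric one~\cite{BBCC,WT,NBH}. For geometric observers under disturbances, the closest results that we know are of two kinds. Almost global input-to-state stability~\cite{AP,WT} bounds the asymptotic error in terms of the size of the disturbance, but allows several different estimates to persist within that bound. In~\cite{BB}, invariant filters driven by random noise are shown to forget their initial \emph{distribution}. Neither kind makes the estimates merge for a given large disturbance, which is the property studied in contraction and convergence theory~\cite{LS,PPWN}.

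We ask for which gains the phase portrait of~\cite{HMH14} survives \emph{every} horizontal wind with bounded derivative, the inertial sensors being exact. For Observer~1 the answer is
\[
2/3\le\kappa\le 2 ,
\]
and for Observer~2 it is: for none. Condition \eqref{kappa} is thus neither necessary nor sufficient for this property, but we show that it characterizes another one exactly. The positive result extends to accelerometer errors, vertical wind and gyrometer errors within explicit bounds. All results concern velocity, roll and pitch, and not yaw. The counterexamples use fast and possibly very strong winds. They show that the conditions are sharp and are not meant as models of real weather.

\section{Preliminary Material}

\subsection{Notation}
\noindent$\bullet$ The canonical basis of $\mathbb R^3$ is $\{e_1,e_2,e_3\}$, and gravity in the inertial frame is $ge_3$. A vector $y$ is \emph{horizontal} if $y_3=0$. For $x\in S^2$ we write $\pi_x\triangleq I-xx^T$. The matrix of the cross product by $y$ is $y_\times$.\\
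$\bullet$ The attitude is $R\in\mathrm{SO}(3)$. The linear velocity $v$, angular velocity $\omega$, specific acceleration $a_{\mathcal B}$ and gravity direction $\gamma\triangleq R^Te_3$ are expressed in the body frame. Roll and pitch are functions of $\gamma$.\\
$\bullet$ The gains $k_1^v,k_2^v,k_1^r$ are always positive and are abbreviated as $k_1,k_2,k_r$. We set
\begin{equation}\label{mu}
\mu\triangleq gk_r-k_1k_2,\qquad r\triangleq|\mu|/k_1 .
\end{equation}
$\bullet$ Time runs over $[0,\infty)$. Differential inequalities for locally Lipschitz functions hold almost everywhere.

\subsection{System Equations and Measurements}
On a flat non-rotating Earth, the vehicle obeys
\[
\dot v=v\times\omega+a_{\mathcal B}+g\gamma,\qquad \dot R=R\omega_\times .
\]
The sensors deliver $v_m$, of class $C^1$, and continuous signals $\omega_m$ and $a_m$. Their errors will enter only through the \emph{apparent gravity} $G$ and the gyrometer error $b$,
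\[
G\triangleq R(\dot v_m-v_m\times\omega_m-a_m),\qquad b\triangleq R(\omega-\omega_m).
\]
For $g_0>0$, let $\mathcal G(g_0)$ be the set of bounded continuous signals $G$ with $G_3\ge g_0$ at all times. No common bound is imposed on the members of this set.

In a wind $w(t)$, with otherwise exact sensors, one has $v_m=v-R^Tw$, hence
\[
G=ge_3-\dot w,\qquad b=0 .
\]
By a \emph{horizontal wind} we mean this situation with $w$ horizontal, of class $C^1$, and $\dot w$ bounded. Then $G\in\mathcal G(g)$.

\subsection{Averaging}
We use the following classical theorem \cite[Thm.~4.1.1]{GH}. Let $f(\tau,X)$ be smooth and $1$-periodic in $\tau$, and let $X^*$ be a hyperbolic equilibrium of the vector field $\int_0^1f(\tau,\cdot)\,d\tau$. For all small $\varepsilon>0$, the system $\dot X=f(t/\varepsilon,X)$ has an $\varepsilon$-periodic solution within $O(\varepsilon)$ of $X^*$. This solution is exponentially stable if $X^*$ is. The statement is local, so it applies on manifolds.

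\section{Observer Analysis}

\subsection{Error Dynamics and Objectives}
By \cite[Lemma~2]{HMH14}, the estimates $(\hat v,\hat\gamma)\in\mathbb R^3\times S^2$ do not depend on the magnetometer. With $\tilde v\triangleq v_m-\hat v$, they satisfy
\begin{equation}\label{obs}
\left\{\begin{aligned}
\dot{\hat v}&=\hat v\times\omega_m+a_m+g\hat\gamma+k_1\tilde v+k_2\pi_{\hat\gamma}\tilde v\\
&\quad-\nu k_r\,\tilde v\times(\tilde v\times\hat\gamma)\\
\dot{\hat\gamma}&=\hat\gamma\times\omega_m+k_r\pi_{\hat\gamma}\tilde v
\end{aligned}\right.
\end{equation}
where $\nu=0$ for \emph{Observer~1} and $\nu=1$ for \emph{Observer~2}.

\begin{lem}\label{lem:err}
The variables $\bar v\triangleq R\tilde v$ and $x\triangleq R\hat\gamma$ satisfy
\begin{equation}\label{err}
\left\{\begin{aligned}
\dot{\bar v}&=b\times\bar v+G-gx-k_1\bar v-k_2\pi_x\bar v\\
&\quad+\nu k_r\,\bar v\times(\bar v\times x)\\
\dot x&=b\times x+k_r\pi_x\bar v .
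\end{aligned}\right.
\end{equation}
\end{lem}
\begin{proof}
Subtract the first equation of \eqref{obs} from $\dot v_m=v_m\times\omega_m+a_m+R^TG$. Then apply the identity $\dot Ry+R(y\times\omega_m)=b\times Ry$ to $y=\tilde v$ and $y=\hat\gamma$.
\end{proof}

The tilt error is the angle between $x$ and $e_3$. A solution of \eqref{err} is called \emph{upright} if $\liminf x_3>0$, and \emph{inverted} if $\limsup x_3<0$. Two solutions \emph{merge} if their difference tends to zero, which is equivalent to the same statement for the estimates $(\hat v,\hat\gamma)$. For given measurements, we consider three properties.
\begin{itemize}
\item[P.1)] There are a Lyapunov stable upright solution $X^+$ and an inverted solution $X^-$ such that every solution merges with one of them, and almost every solution with $X^+$.
\item[P.2)] Almost all solutions merge with one and the same solution.
\item[P.3)] Any two upright solutions merge.
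\end{itemize}
``Almost'' refers to the Lebesgue measure on initial conditions. Property P.1 is the time-varying form of the portrait found in \cite[Props.~1 and~2]{HMH14}, and it implies P.2 and P.3.

\subsection{Reduction to a M\"obius Flow and a Linear Filter}

\begin{lem}\label{lem:red}
Consider Observer~1. Let $F$ be any solution of
\begin{equation}\label{F}
\dot F=b\times F-k_1F+k_rG ,
\end{equation}
and put $z\triangleq k_r\bar v+k_2x-F$. Then \eqref{err} is equivalent to
\begin{equation}\label{red}
\left\{\begin{aligned}
\dot x&=b\times x+\pi_x(F+z)\\
\dot z&=b\times z-k_1z-\mu x .
\end{aligned}\right.
\end{equation}
\end{lem}
\begin{proof}
Let $y=k_r\bar v+k_2x$, so that $\pi_xy=k_r\pi_x\bar v$. The terms in $\pi_x\bar v$ cancel in $\dot y$, which leaves $\dot y=b\times y+k_rG-k_1y-\mu x$. Subtract \eqref{F}.
\end{proof}

Differences of solutions in the two sets of variables are related by a constant invertible matrix. Hence P.1--P.3 can be checked on \eqref{red}.

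For $\mu=0$, System \eqref{red} is a cascade. This case appears in the proof of \cite[Prop.~1]{HMH14}, and it also describes the first-order two-step observer of~\cite{BBCC}. The equation $\dot x=\pi_xU(t)$ is known in geometry as the bicycle equation, and its flow consists of M\"obius transformations~\cite{Foote,LT,BLPT}. When $U$ is horizontal, these preserve each hemisphere together with its hyperbolic metric $|dx|/|x_3|$. We therefore compare solutions in that metric, which removes the horizontal part of $F$ from the estimates.

Along a solution of \eqref{red}, define
\[
p\triangleq x^T(F+z),\qquad q\triangleq F_3+z_3+(b\times x)_3 ,
\]
so that
\begin{equation}\label{x3}
\dot x_3=q-px_3 .
\end{equation}
Primes will refer to a second solution.

\begin{lem}\label{lem:hyp}
Consider two solutions of \eqref{red} on an interval where $x_3x_3'>0$ and $q,q'\ge0$. Put
\[
h\triangleq\sqrt{x_3x_3'}\le1,\qquad \xi\triangleq\frac{|x-x'|}{h},\qquad \zeta\triangleq|z-z'| .
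\]
Then, with $\pm$ the sign of $x_3$,
\begin{align}
\pm h\dot\xi&\le\zeta-\sqrt{qq'}\,\xi,\label{xi}\\
\dot\zeta&\le-k_1\zeta+|\mu|h\xi,\label{zeta}\\
h\xi&\le\psi(\xi)\triangleq\xi/\sqrt{1+\xi^2/4}.\label{psi}
\end{align}
\end{lem}
\begin{proof}
Let $\Delta=x-x'$. One has
\[
\dot\Delta=b\times\Delta+z-z'-px+p'x'
\]
and $\Delta^Tx=-\Delta^Tx'=|\Delta|^2/2$. Where $\Delta\ne0$, these relations and \eqref{x3} give
\begin{align*}
\frac{d}{dt}|\Delta|&=\frac{\Delta^T(z-z')}{|\Delta|}-\frac{p+p'}{2}|\Delta|,\\
\frac{\dot h}{h}&=\frac12\Big(\frac q{x_3}+\frac{q'}{x_3'}\Big)-\frac{p+p'}2 .
\end{align*}
The terms in $p+p'$ cancel in the derivative of $\xi$:
\[
h\dot\xi=\frac{\Delta^T(z-z')}{|\Delta|}-\frac h2\Big(\frac q{x_3}+\frac{q'}{x_3'}\Big)\xi .
\]
The arithmetic-geometric mean inequality yields \eqref{xi}. Where $\Delta=0$ and $\dot\xi$ exists, $\dot\xi=0$ and \eqref{xi} is trivial. Inequality \eqref{zeta} follows from the second equation of \eqref{red}. Finally,
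\[
h^2\le\tfrac14(x_3+x_3')^2\le\tfrac14|x+x'|^2=1-\tfrac14h^2\xi^2,
\]
which gives \eqref{psi}.
\end{proof}

The next proof is a small-gain argument. The strict inequality $\psi(\xi)<\xi$ for $\xi>0$ allows it to include the limiting case $\beta=2r$.

\begin{propo}\label{prop:main}
Consider System \eqref{red} with $F$ and $b$ bounded and continuous. Assume that, for a constant $\beta>0$ and at all times,
\begin{equation}\label{H}
F_3-|b|\ge\beta\ge2r .
\end{equation}
Then:
\begin{enumerate}
\item Property P.1 holds.
\item If $0<\lambda<k_1$ and
\begin{equation}\label{rate}
(\beta-r-\lambda)(k_1-\lambda)>|\mu|,
\end{equation}
the difference of any two upright solutions is $O(e^{-\lambda t})$. Such a $\lambda$ exists when $\beta>2r$.
\end{enumerate}
\end{propo}
\begin{proof}
$\bullet$ \emph{Step 1: every solution is upright or inverted.} Since $\frac d{dt}|z|\le-k_1(|z|-r)$ and $r<\beta$, every solution is bounded and eventually satisfies $|z|<\beta$. Suppose that $|z(T)|\le m<\beta$, and define $\rho$ on $[T,\infty)$ by
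\[
\dot\rho=k_1(\beta-r-\rho),\qquad\rho(T)=\beta-m .
\]
By comparison, $|z|\le\beta-\rho$. In view of \eqref{H},
\begin{equation}\label{rho}
q\ge\rho,\qquad\dot\rho\ge|\mu|-k_1\rho,\qquad\rho\to\beta-r\ge r,
\end{equation}
and $\inf\rho>0$. When two solutions are compared, we use the same $T$, $m$ and $\rho$ for both.

Since $p$ is bounded, \eqref{x3} provides $c\in(0,1)$ such that $\dot x_3\ge c$ whenever $|x_3|\le c$ and $t\ge T$. So either $x_3<-c$ on all of $[T,\infty)$, or $x_3\ge c$ eventually. Also, if $x_3(T)\ge0$, then $x_3>0$ after time $T$.

$\bullet$ \emph{Step 2: solutions of the same type merge.} For two such solutions, $h$ is eventually bounded away from zero, so $S\triangleq\limsup\xi$ is finite. As $\psi$ is increasing, \eqref{zeta} and \eqref{psi} give
\[
\limsup\zeta\le r\psi(S).
\]
Suppose that $S>0$, and choose $S_1$ with $\psi(S)<S_1<S$. Then $(\beta-r)S_1>r\psi(S)$. Hence there is $c_1>0$ such that $\rho S_1-\zeta\ge c_1$ for large $t$. For these times, \eqref{xi} and $h\le1$ imply
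\[
\pm\dot\xi\le-c_1\quad\text{whenever }\xi\ge S_1 .
\]
In the upright case, $\xi\le S_1$ eventually, which contradicts $S_1<S$. In the inverted case, $\xi$ exceeds $S_1$ at some large time and then grows without bound, which contradicts $S<\infty$. Thus $S=0$, and both $x-x'$ and $z-z'$ tend to zero.

$\bullet$ \emph{Step 3: both types exist.} By Step~1, the solution $X^+$ starting from $(x,z)=(e_3,0)$ is upright. For $X^-$ we use Wa\.zewski's retraction argument. Consider the solutions with $z(0)=0$ and $x_3(0)\le0$. If none were inverted, each would meet the equator $\{x_3=0\}$ at a unique time, possibly zero, with $\dot x_3>0$. The meeting point would then depend continuously on $x(0)$. This would define a retraction of a closed hemisphere onto its boundary, which is impossible.

$\bullet$ \emph{Step 4: inverted solutions form a null set.} For an integer $T\ge0$, let $N_T$ be the set of states at time $T$ that satisfy $|z|<\beta$ and whose solution keeps $x_3\le0$ for all $t\ge T$. This set is relatively closed in $\{|z|<\beta\}$, hence measurable. By Step~1, its solutions are inverted and have $x_3<0$ on $[T,\infty)$.

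Suppose that two distinct points of $N_T$ have the same $z$. Then $E\triangleq\rho\xi-\zeta$ is positive at time $T$. As long as $E>0$, \eqref{xi} gives $h\dot\xi\ge E>0$, and then \eqref{zeta} and \eqref{rho} give
\[
\dot E\ge(|\mu|-k_1\rho)\xi+k_1\zeta-|\mu|\xi=-k_1E .
\]
So $E$ never vanishes and $\xi$ increases forever, contrary to Step~2. Therefore $N_T$ has at most one point for each value of $z$, and it is null by Fubini's theorem. Every inverted solution passes through some $N_T$, and the flow from time $0$ to time $T$ is a diffeomorphism. The claim follows.

$\bullet$ \emph{Step 5: stability of $X^+$.} Compare $X^+$ with a solution starting nearby, taking $T=0$ and $m=\beta/2$. Then $\beta/2\le\rho\le\beta$. With $\eta\triangleq\zeta/\rho$, relations \eqref{xi}, \eqref{zeta} and \eqref{rho} give
\[
h\dot\xi\le\rho(\eta-\xi),\qquad\rho\dot\eta\le|\mu|(\xi-\eta).
\]
Hence $\max(\xi,\eta)$ is nonincreasing. Since $|x-x'|\le\xi$ and $\zeta\le\beta\eta$, the solution $X^+$ is stable. This completes the proof of P.1.

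$\bullet$ \emph{Step 6: rate.} By \eqref{rate}, one can choose $\theta$ with $|\mu|/(k_1-\lambda)<\theta<\beta-r-\lambda$. For two upright solutions, let $\mathcal V\triangleq\max(\theta\xi,\zeta)$. For large $t$, one has $\rho\ge\theta+\lambda$. If $\mathcal V=\theta\xi$, then \eqref{xi} gives $\dot\xi\le-\lambda\xi/h\le-\lambda\xi$. If $\mathcal V=\zeta$, then \eqref{zeta} gives $\dot\zeta\le-(k_1-|\mu|/\theta)\zeta\le-\lambda\zeta$. Thus $\dot{\mathcal V}\le-\lambda\mathcal V$ for large $t$.
\end{proof}

Under condition \eqref{kappa}, which reads $\mu\le0$, upright solutions merge even when \eqref{H} fails.

\begin{propo}\label{prop:neg}
Consider Observer~1 with $\mu\le0$, $b=0$ and $G\in\mathcal G(g_0)$ for some $g_0>0$. Then any two upright solutions merge exponentially.
\end{propo}
\begin{proof}
Let $\varphi\triangleq k_rg_0$. By \eqref{F} and \eqref{red}, $q=F_3+z_3$ is bounded and satisfies
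\begin{equation}\label{q}
\dot q\ge-k_1q+\varphi-\mu x_3 .
\end{equation}
For two upright solutions and large $t$, both $q$ and $q'$ therefore lie in an interval $[q_-,q_+]$ with $q_->0$. Now take $\rho\triangleq\sqrt{qq'}$ and $\eta\triangleq\zeta/\rho$. The arithmetic-geometric mean inequality gives
\[
\dot\rho=\frac\rho2\Big(\frac{\dot q}q+\frac{\dot q'}{q'}\Big)\ge-k_1\rho+\varphi+|\mu|h .
\]
Together with Lemma~\ref{lem:hyp}, this yields
\[
h\dot\xi\le\rho(\eta-\xi),\qquad\rho\dot\eta\le|\mu|h(\xi-\eta)-\varphi\eta .
\]
Choose $\theta\in(0,1)$ with $|\mu|(1/\theta-1)\le\varphi/2$, and let $\mathcal V\triangleq\max(\theta\xi,\eta)$. If $\mathcal V=\theta\xi$, then $\dot\xi\le-(1-\theta)q_-\xi$. If $\mathcal V=\eta$, then $\dot\eta\le-\varphi\eta/(2q_+)$. So $\mathcal V$ decays exponentially.
\end{proof}

\subsection{Winds that Create Several Steady States}
We now show that the factor $2$ in \eqref{H} cannot be lowered. The method is that of vibrational control~\cite{BBM}. For a small fraction of each period, the input holds the estimate close to the equator and turned by $180^\circ$ about the vertical. Corrections made there are strongly magnified when the estimate is brought back, and the horizontal ones return with the wrong sign.

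\begin{lem}\label{lem:vib}
Let $\beta>0$, $\ell>1$ and $D\triangleq\diag(1,1-\ell,1+\ell)$. Take finitely many hyperbolic equilibria, all with $x_3\ne0$, of
\begin{equation}\label{lim}
\dot x=\pi_xD(\beta e_3+z),\qquad\dot z=-k_1z-\mu x .
\end{equation}
There is a smooth, periodic, horizontal signal $u$ with zero mean such that \eqref{red}, with $b=0$ and $F=\beta e_3+u$, has one solution of the same period for each chosen equilibrium. These solutions are distinct. Each stays in the same open hemisphere as its equilibrium, and is exponentially stable if that equilibrium is.
\end{lem}
\begin{proof}
$\bullet$ \emph{Linear lift.} As in~\cite{LT,BLPT}, write $x=Y/Y_0$ with $(Y_0,Y)$ on the cone $|Y|=Y_0>0$. The linear system with matrix
\[
K(y)\triangleq\begin{bmatrix}0&y^T\\y&0\end{bmatrix}
\]
preserves the cone and induces $\dot x=\pi_xy$. We identify a linear automorphism of the cone with the map it induces on $S^2$, and a rotation $J$ with $\diag(1,J)$. For horizontal $y$, the component $Y_3$ is constant, so each hemisphere is preserved.

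Consider the driftless system $dx/d\tau=\pi_xU(\tau)$ with $U$ horizontal. The inputs $U=\pm e_1$ produce the maps $B_s\triangleq e^{sK(e_1)}$, $s\in\mathbb R$, that is,
\begin{equation}\label{boost}
B_s(x)=\frac{(x_1+\tanh s,\ x_2/\cosh s,\ x_3/\cosh s)}{1+x_1\tanh s}.
\end{equation}
For $j=2,3$ one has $[K(e_1),[K(e_1),K(e_j)]]=K(e_j)$. Expanding the conjugations in series of commutators gives
\begin{multline}\label{conj}
\tfrac12\big(B_{-s}K(y)B_s+B_sK(y)B_{-s}\big)\\
=K\big(\diag(1,\cosh s,\cosh s)\,y\big).
\end{multline}

The half-turn $J\triangleq\diag(-1,-1,1)$ is produced by the input $U=\sqrt5(\cos3\tau,\sin3\tau,0)$ on $[0,\pi]$. Indeed, with $Y=\exp(3\tau e_{3\times})Z$, the component $Z_3$ is constant and
\[
\frac{dY_0}{d\tau}=\sqrt5Z_1,\quad\frac{dZ_1}{d\tau}=\sqrt5Y_0+3Z_2,\quad\frac{dZ_2}{d\tau}=-3Z_1 .
\]
Thus $d^2Z_1/d\tau^2=-4Z_1$, so $Z_1$ has period $\pi$ and zero mean. It follows that $(Y_0,Z)$ has period $\pi$, and the map obtained at $\tau=\pi$ is $\exp(3\pi e_{3\times})=J$.

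$\bullet$ \emph{The input.} Let $\alpha,\delta\in(0,1)$, and define $s>0$ by $\alpha\cosh s=\ell$. Choose $U$ on $[0,1]$ so that its flow $\Phi_\tau$ does the following, in order:
\begin{enumerate}
\item it rests at the identity for a time $(1-\delta)(1-\alpha)$;
\item it moves through $B_s$ to $JB_s$, rests there for a time $(1-\delta)\alpha/2$, and retraces its path to the identity;
\item it repeats the previous item with $-s$ in place of $s$.
\end{enumerate}
The moves take a total time $\delta$. As the system is driftless, each piece can be reparametrized so that $U$ extends to a smooth $1$-periodic signal. Because every move is retraced, $U$ has zero mean and $\Phi_\tau$ is $1$-periodic. The matrices $\Phi_\tau$ range over a compact set that does not depend on $\delta$.

$\bullet$ \emph{Averaging.} Set $u(t)=U(t/\varepsilon)/\varepsilon$, $x=\Phi_{t/\varepsilon}(\chi)$ and $y=\beta e_3+z$. Then $\dot\chi$ is the vector field induced by $\Phi_{t/\varepsilon}^{-1}K(y)\Phi_{t/\varepsilon}$, and $\dot z=-k_1z-\mu\Phi_{t/\varepsilon}(\chi)$. This system has the form $\dot X=f(t/\varepsilon,X)$. Use \eqref{conj} and $J^{-1}K(y)J=K(Jy)$. As $\delta\to0$, the mean of $f$ converges in $C^1$ on compact sets to
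\begin{align*}
\dot\chi&=\pi_\chi\big((1-\alpha)I+\diag(-\alpha,-\ell,\ell)\big)y,\\
\dot z&=-k_1z-\mu(1-\alpha)\chi-\tfrac{\mu\alpha}2J\big(B_s(\chi)+B_{-s}(\chi)\big).
\end{align*}
By \eqref{boost}, the maps $B_{\pm s}$ are bounded in $C^1$, uniformly in $s$, on compact subsets of $S^2\setminus\{\pm e_1\}$. So, as $\alpha\to0$, this vector field converges in $C^1$ to \eqref{lim} near the chosen equilibria.

Hyperbolic equilibria and their stability persist under $C^1$-small perturbations. It remains to take $\alpha$, then $\delta$, then $\varepsilon$ small enough and to apply the averaging theorem. Returning from $\chi$ to $x$ preserves periodicity, distinctness, stability and the sign of the third component.
\end{proof}

\begin{propo}\label{prop:counter}
Consider Observer~1 with $b=0$, and let $g_0>0$. In each of the following cases there is a smooth, periodic, horizontal $w$ such that \eqref{err}, with $G=g_0e_3-\dot w$, has the stated solutions, all distinct and periodic with the period of $w$.
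\begin{enumerate}
\item If $2\mu>k_rg_0$: two exponentially stable upright solutions.
\item If $2\mu<-k_rg_0$: one upright and two inverted solutions.
\item If $\mu<-k_rg_0$: one upright and one inverted solution, both exponentially stable.
\end{enumerate}
\end{propo}
\begin{proof}
Let $\varphi\triangleq k_rg_0$ and $\beta\triangleq\varphi/k_1$. For $u$ as in Lemma~\ref{lem:vib}, the signal
\[
w(t)=-\frac1{k_r}\Big(u(t)+k_1\int_0^tu\Big)
\]
is smooth, horizontal and periodic, and $F=\beta e_3+u$ solves \eqref{F} for $G=g_0e_3-\dot w$. It therefore suffices to find suitable equilibria of \eqref{lim}.

The equilibria are given by $z=-\mu x/k_1$ and
\begin{equation}\label{eq}
D(\varphi e_3-\mu x)=k_1Px\quad\text{for some }P\in\mathbb R .
\end{equation}
The linearized system at such a point, with $\check x\perp x$, is
\[
\dot{\check x}=-P\check x+\pi_xD\check z,\qquad\dot{\check z}=-k_1\check z-\mu\check x .
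\]
The component $x^T\check z$ gives the eigenvalue $-k_1$. The other four eigenvalues are the roots of
\begin{equation}\label{poly}
\sigma^2+(k_1+P)\sigma+(k_1P+\mu d),
\end{equation}
where $d$ runs over the two eigenvalues of the symmetric operator $\pi_xD$ on the plane $x^\perp$.

Suppose that $2|\mu|>\varphi$. For large $\ell$, the number
\[
c\triangleq\frac{(1+\ell)\varphi}{2\ell\mu}
\]
satisfies $0<|c|<1$. The two points $x=(0,\pm\sqrt{1-c^2},c)$ solve \eqref{eq} with $k_1P=\mu(\ell-1)$. At these points $d=1$ or $d=1+\ell-2\ell c^2$, so the constant terms in \eqref{poly} are
\[
\mu\ell\qquad\text{and}\qquad2\mu\ell(1-c^2).
\]
If $\mu>0$, then $c>0$ and all coefficients of \eqref{poly} are positive, which proves Case~1. If $\mu<0$, then $c<0$ and both constant terms are negative, so the two equilibria are inverted and hyperbolic.

For $\mu<0$, the points $x=\pm e_3$ solve \eqref{eq} with $k_1P=(1+\ell)(|\mu|\pm\varphi)$ and $d\in\{1,1-\ell\}$. They are exponentially stable as soon as $k_1P>|\mu|$. This always holds at $e_3$, which completes Case~2. It holds at $-e_3$ when $|\mu|>\varphi$ and $\ell$ is large, which proves Case~3.
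\end{proof}

\subsection{Gain Conditions for Observers 1 and 2}

\begin{theo}\label{th:1} (Observer 1)
Let $b=0$ and $g_0>0$, and let $\mu$ be defined by \eqref{mu}.
\begin{enumerate}
\item P.1 holds for every $G\in\mathcal G(g_0)$ if and only if $2|\mu|\le k_rg_0$. If this inequality is strict, upright solutions merge exponentially.
\item P.3 holds for every $G\in\mathcal G(g_0)$ if and only if $2\mu\le k_rg_0$.
\item P.2 fails for some $G\in\mathcal G(g_0)$ if $2\mu>k_rg_0$ or $\mu<-k_rg_0$.
\end{enumerate}
Each failure occurs for some $G=g_0e_3-\dot w$ with $w$ smooth, periodic and horizontal.
\end{theo}
\begin{proof}
Let $\beta=k_rg_0/k_1$. The solution of \eqref{F} with $F(0)=\beta e_3$ is bounded and satisfies $F_3\ge\beta$. So \eqref{H} holds when $2|\mu|\le k_rg_0$, and Proposition~\ref{prop:main} gives the positive part of Item~1. That of Item~2 follows from Item~1 when $\mu\ge0$, and from Proposition~\ref{prop:neg} when $\mu\le0$.

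For the negative parts, note that distinct solutions with a common period do not merge, and that an exponentially stable solution attracts an open set. Hence Case~1 of Proposition~\ref{prop:counter} violates P.1, P.2 and P.3, Case~2 violates P.1, and Case~3 violates P.2.
\end{proof}

\begin{coro}\label{cor}
Consider Observer~1 with $b=0$.
\begin{enumerate}
\item P.1 holds in every horizontal wind if and only if $2/3\le\kappa\le2$. P.3 holds in every horizontal wind if and only if $\kappa\le2$. P.2 fails in some horizontal wind if $\kappa>2$ or $\kappa<1/2$.
\item P.3 holds for all bounded continuous $G$ with $\inf G_3>0$ if and only if $\kappa\le1$. Each of P.1 and P.2 holds for all such $G$ if and only if $\kappa=1$.
\item Let $\omega_0,\varsigma>0$, and prescribe the characteristic polynomial of the linearized roll and pitch errors in still air~\cite{HMH14}:
\[
\sigma^2+(k_1+k_2)\sigma+gk_r=\sigma^2+2\varsigma\omega_0\sigma+\omega_0^2 .
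\]
Some positive gains with this polynomial ensure P.2 in every horizontal wind if and only if $\varsigma\ge1/\sqrt2$. The same is true for P.1.
\end{enumerate}
\end{coro}
\begin{proof}
Item~1 is Theorem~\ref{th:1} with $g_0=g$, since $\mu/(gk_r)=1-1/\kappa$. Item~2 follows by letting $g_0$ range over $(0,\infty)$. In Item~3, P.2 forces $\kappa\le2$, so that
\[
\omega_0^2=gk_r\le2k_1k_2\le\tfrac12(k_1+k_2)^2=2\varsigma^2\omega_0^2 .
\]
Conversely, let $\varsigma\ge1/\sqrt2$. There are positive $k_1,k_2$ with sum $2\varsigma\omega_0$ and product $\min(1,\varsigma^2)\omega_0^2$, and they give $\kappa\in[1,2]$.
\end{proof}

\noindent{\bf Remarks:}

1) Item~2 of Corollary~\ref{cor} gives an exact meaning to the gain condition \eqref{kappa} of~\cite{HMH14}. With an exact gyrometer, it is necessary and sufficient for upright estimates to merge whenever the apparent gravity is bounded and points uniformly below the horizon.

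2) Upright solutions arise from the usual initialization. Suppose that $b=0$, $G\in\mathcal G(g_0)$, $\mu<k_rg_0$, $\hat v(0)=v_m(0)$ and $x_3(0)>0$. Then $q(0)=k_2x_3(0)>0$. Inequality \eqref{q} is valid for either sign of $\mu$, and it keeps $q$ above a positive constant while $x_3\ge0$. By \eqref{x3}, $x_3$ then stays bounded away from zero.

3) Gyrometer errors are tolerated. Let $G\in\mathcal G(g_0)$, $|G|\le G_M$ and $|b|\le b_M$. Then Observer~1 has property P.1, with exponential merging of upright solutions, if
\begin{equation}\label{gyro}
2|\mu|+b_M\big(k_1+k_rG_M/k_1\big)<k_rg_0 .
\end{equation}
Indeed, the solution of \eqref{F} with $F(0)=k_rG(0)/k_1$ satisfies $|F|\le k_rG_M/k_1$. Its third equation then gives $k_1F_3\ge k_rg_0-b_Mk_rG_M/k_1$. So \eqref{H} holds with some $\beta>2r$.

\medskip
For Observer~2, the quadratic term rectifies an oscillating wind. The result is the counterpart of Kapitza's effect for a pendulum whose pivot vibrates horizontally \cite[\S30]{LL}.

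\begin{theo}\label{th:2} (Observer 2)
Take any positive gains and the horizontal wind $w=W\sin(\Omega t)e_1$, with
\[
c\triangleq\frac{2g}{k_rW^2}<1 .
\]
For all sufficiently large $\Omega$, System \eqref{err} has two exponentially stable solutions of period $2\pi/\Omega$, along which
\[
x=\big(\pm\sqrt{1-c^2},\,0,\,c\big)+O(1/\Omega).
\]
In particular, P.1, P.2 and P.3 all fail.
\end{theo}
\begin{proof}
The variable $y\triangleq\bar v+w$ removes $\dot w$ from \eqref{err}, which then depends on $\Omega$ only through $\sin(\Omega t)$. With $A\triangleq k_rW^2/2=g/c$, the averaged system is
\begin{align*}
\dot y&=g(e_3-x)-k_1y-k_2\pi_xy+k_ry\times(y\times x)\\
&\quad+A(x_1e_1-x),\\
\dot x&=k_r\pi_xy .
\end{align*}
Use the coordinates $(x,\dot x,n)$, where $n\triangleq x^Ty$. One has $\pi_x\ddot x=k_r(\pi_x\dot y-n\dot x)$ and $y\times(y\times x)=ny-|y|^2x$. The terms quadratic in $y$ cancel, and there remains
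\begin{align*}
\pi_x\ddot x&=-(k_1+k_2)\dot x+k_r\pi_x(ge_3+Ax_1e_1),\\
\dot n&=-k_1n+g(x_3-1)+A(x_1^2-1).
\end{align*}
This is a damped spherical pendulum followed by a stable scalar filter. At $x=(\pm\sqrt{1-c^2},0,c)$ one has $ge_3+Ax_1e_1=Ax$, so both points give equilibria. There, the linearization of $\pi_x(ge_3+Ax_1e_1)$ on $x^\perp$ is $A(\pi_xe_1e_1^T-I)$, with eigenvalues $-A$ and $-A(1-c^2)$. The spectrum thus consists of $-k_1$ and the roots of
\[
\sigma^2+(k_1+k_2)\sigma+k_rAd,\qquad d\in\{1,\,1-c^2\}.
\]
Both equilibria are exponentially stable, and the averaging theorem concludes the proof.
\end{proof}

\section{Numerical Examples}
The following values come from the formulas above, without simulation. We take $g=9.81$ and the tuning of~\cite{HMH14}, which places a double pole at $-1.2$: $k_1=k_2=1.2$ and $k_r=1.44/g\approx0.147$, in SI units. Thus $\kappa=1$ and $\mu=0$.

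\noindent$\bullet$ \emph{Example 1:} In any horizontal wind, Proposition~\ref{prop:main} applies with $\beta=1.2$. Observer~1 forgets almost every initial condition at every rate $\lambda<1.2\,\mathrm{s}^{-1}$, as it does in still air. If $G_3\ge g/2$ and $|G|\le2g$, condition \eqref{gyro} allows any gyrometer error bound $b_M<0.2$~rad/s.

\noindent$\bullet$ \emph{Example 2:} With the same gains, Theorem~\ref{th:2} applies for $W>\sqrt{2g/k_r}\approx11.6$~m/s. For $W=15$~m/s and large $\Omega$, Observer~2 has two stable estimates, tilted by about $54^\circ$ on opposite sides of the true vertical. For Observer~1, the equations in $(y,x)$ are affine in $w$, so their average is the still-air system. By the averaging theorem and P.1, its asymptotic tilt error in the same wind is $O(1/\Omega)$ for almost every initial condition.

\section{Conclusion}
The two observers of~\cite{HMH14} have the same linearization in still air, but they respond very differently to large disturbances. With exact inertial sensors, the velocity, roll and pitch estimates of Observer~1 keep their two-steady-state portrait in every horizontal wind exactly when $2/3\le\kappa\le2$. This range allows every damping ratio down to $1/\sqrt2$, and none below. No positive tuning gives Observer~2 this property. One case is left undecided: for $1/2\le\kappa<2/3$, some winds give Observer~1 additional steady states, but we do not know whether the weaker property P.2 can fail.

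\end{document}
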